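\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\G}{{\cal G}}
\newcommand{\one}{{\bf 1}}
\newcommand{\head}[1]{\vskip6pt\noindent{\bf #1}}

\begin{document}

\begin{center}
{\large\bf EXACT REALIZATION OF RELAXED CONTROLS\\
FOR PARTIALLY OBSERVED SYSTEMS WITH A FINITE HIDDEN STATE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip15pt

\begin{center}{\bf ABSTRACT}\end{center}
We study a controlled finite state jump process observed in white noise, with finitely many actions and bounded coefficients. We ask when a relaxed control can be replaced by a regular control, built from the observations and one random number, without changing any expected cost that depends on the current hidden state, the current action and the observed past. For a time independent sensor, this is possible for all transition rates, priors and relaxed controls if and only if every change of action shifts the sensor by different amounts in different hidden states. When the hidden state is an unknown constant, we characterize the individual relaxed controls that can be so replaced. Both results rest on a realization theorem for bilinear stochastic equations.

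\section{Introduction}

Relaxed controls replace an action by a probability distribution on actions. They were introduced to obtain existence of optimal controls without convexity \cite{W}, and they play the same role under partial observation \cite{FP,ENJ}. A relaxed control cannot be applied to a plant as it stands. The classical remedy is the chattering lemma, which approximates it by regular controls that switch faster and faster. Ahmed and Charalambous \cite{AC} developed a minimum principle for relaxed controls of partially observed systems with continuous and jump noise. They closed their paper with the question of realizing such controls by regular ones, for which they state an approximation result and discuss chattering among finitely many actions.

The same question has become prominent in reinforcement learning in continuous time, where relaxed controls are called stochastic policies \cite{WZZ}. The controller does not know the model, so the problem is one of partial information. Execution by sampling on a time grid is studied in \cite{BT,JOZ,CL}, and the possible limits of regular controls are described in \cite{K}. These results are asymptotic: the error disappears only as the sampling frequency tends to infinity.

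The closest exact result known to us comes from a question of Yor, studied in \cite{RSW} and answered in \cite{PRS}. Using one independent random variable, the drift of a Brownian motion can be switched between $+1$ and $-1$ so that the resulting process is a Brownian motion in its own filtration. This realizes the equal mixture of two drifts exactly. There is no hidden state in that problem, and a single scalar likelihood has to be balanced. See also \cite{BF} for the related comparison of mixed and behavior strategies in games. With a hidden state, the controller must balance the whole unnormalized filter while not knowing which component is the true one.

In this article we determine when this can be done. The hidden state $z_t$ and the action $u_t$ take finitely many values, the coefficients are bounded, and the observation is $dY=h(z_t,u_t)\,dt+dB$. A regular control \emph{realizes} a relaxed control $\lambda$ if it produces the same law of the observed past and the current hidden state, and if, given these, the current action has law $\lambda_t$. Our main result, Theorem 6.2, says that all relaxed controls are realizable, for all controlled transition rates and all priors, if and only if
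\begin{equation}\label{sep}
h(z,i)-h(z,j)\neq h(z',i)-h(z',j)\qquad\hbox{whenever } z\neq z' \hbox{ and } i\ne j .
\end{equation}
The relaxed control may be any measurable nonanticipative functional of the observations. Condition (\ref{sep}) holds for every sensor outside a finite union of proper linear subspaces, but it fails for uncontrolled sensors.

When the hidden state is an unknown constant, Theorem 6.3 gives a necessary and sufficient condition for each individual relaxed control. For instance, one controller executes a given policy exactly in all of the scalar models $dY=g_z u\,dt+dB$, for finitely many unknown gains $g_z$. In contrast, no controller executes a policy that actually mixes in both of two scalar models $dY=c_z\,dt+u\,dt+dB$ with different offsets. We also prove two limitations. In the basic two action case a realization must switch infinitely often near time zero, and for an uncontrolled chain moving back and forth between two states it cannot reproduce the law of the whole hidden path.

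The method starts from a familiar obstacle. When the control multiplies the noise, chattering does not converge to the averaged equation, because it leaves behind an independent noise \cite{EM,BMM}. This happens in the Zakai equation whenever the sensor is controlled. We use that noise as a resource. It spreads the filter over a subspace, and a spread filter lets a small fraction of the controller's random choices cancel the errors made by the others. We then alternate chattering with exact correction. This alternation follows the pattern of the Baire category method and of convex integration \cite{Ce,DS}. The description of relaxed dynamics by a white noise on an interval of labels, and its approximation by a sawtooth label, are taken from \cite{EM,K}.

The paper is arranged as follows. Section 2 formulates the problem. Section 3 introduces the enlarged class of controls in which we work, and Section 4 corrects small errors in that class. Section 5 proves the realization theorem for bilinear equations. Section 6 derives the necessary and sufficient conditions. Section 7 treats chattering and the law of the hidden path.

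\section{Formulation of the Realization Problem}

Let $I=[0,T]$ and $S=\{1,\dots,k\}$, and let $U$ be a finite set of actions. On a complete probability space let $Y$ be a standard Brownian motion in $R^m$ with augmented filtration $\G_t$. Let $\xi$ be an independent uniform variable, called the \emph{seed}. Unless stated otherwise, ``a.e.'' refers to $dt\otimes P$, and $|G|$ is the measure of a set $G\subset I\times\Omega$.

The data are a probability vector $\rho_0$ on $S$, generator matrices $Q_t(i)=(Q_t(z,z',i))_{z,z'}$ and a sensor $h_t(z,i)\in R^m$. Both $Q$ and $h$ are bounded and $\G_t$-predictable, so they may depend on the observed path.

A \emph{relaxed control} is a $\G_t$-predictable process $\lambda$ of probability vectors on $U$. An action $i$ is \emph{active} at $(t,\omega)$ if $\lambda_t(i)>0$. For any function $f_t(i)$ of the action we write
\[
\bar f_t=\sum_i\lambda_t(i)f_t(i),\qquad \Delta f_t(i)=f_t(i)-\bar f_t .
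\]
A \emph{regular control} is a $U$-valued process $u$, predictable for the augmentation of $\G_t\vee\sigma(\xi)$.

We use the reference probability formulation; see for instance \cite{CF}. Given $(\xi,Y)$, let $z_t$ be a Markov chain with initial law $\rho_0$ and generator $Q_t(u_t)$. The physical measure $P^u$ has density $L^u_T$, where
\[
L^u_t=\exp\Bigl(\int_0^t h_s(z_s,u_s)\cdot dY_s-\frac12\int_0^t|h_s(z_s,u_s)|^2ds\Bigr).
\]
Under $P^u$ we have $dY=h_t(z_t,u_t)dt+dB$ with $B$ a Brownian motion. The cost is
\[
J(u)=E^u\Bigl\{\int_0^T\ell_t(z_t,u_t)\,dt+\Phi(z_T)\Bigr\},
\]
where $\ell$ is bounded and $\G_t$-predictable and $\Phi$ is bounded and $\G_T$-measurable. The objects $P^\lambda$, $L^\lambda$ and $J(\lambda)$ are defined in the same way with $\bar Q$, $\bar h$ and $\bar\ell$.

The unnormalized filter $\rho^u_t(z)=E[L^u_t\one_{\{z_t=z\}}\mid \xi,Y]$ solves the Zakai equation
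\begin{equation}\label{zakai}
d\rho_t=A_t(u_t)\rho_t\,dt+\sum_{a=1}^m H^a_t(u_t)\rho_t\,dY^a_t ,
\end{equation}
where $A(i)=Q(i)^\top$ and $H^a(i)={\rm diag}(h^a(z,i))_{z\in S}$. The filter $\bar\rho$ of the relaxed control solves the same equation with $\bar A$ and $\bar H^a$.

\head{Definition 2.1} A regular control $u$ \emph{realizes} $\lambda$ if
\begin{equation}\label{real}
E[\rho^u_t\one_{\{u_t=i\}}\mid\G_t]=\lambda_t(i)\bar\rho_t\quad\hbox{a.e., for all } i\in U .
\end{equation}

\head{Lemma 2.2} The control $u$ realizes $\lambda$ if and only if $J(u)=J(\lambda)$ for all $\ell$ and $\Phi$. In that case $((Y_s)_{s\le t},z_t)$ has the same law under $P^u$ and $P^\lambda$ for every $t$. Moreover, for almost every $t$, the law of $u_t$ given these variables is $\lambda_t$.

\head{Proof.} If (\ref{real}) holds, conditioning the integral form of (\ref{zakai}) on $\G_T$ gives $E[\rho^u_t|\G_t]=\bar\rho_t$ for all $t$. The assertions on laws and costs follow from the definition of $\rho^u$. Conversely, take $\Phi=0$ and let $\ell$ be an arbitrary bounded predictable process times the indicator of one pair $(z,i)$. This gives (\ref{real}). $\bullet$

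\vskip6pt The seed is indispensable: if $u$ is $\G_t$-adapted, (\ref{real}) forces $\lambda_t$ to be a Dirac mass a.e.

\section{Construction of a Space of Plans}

Sections 3 to 5 use only the form of (\ref{zakai}) and (\ref{real}). In these sections $A_t(i)$ and $H^a_t(i)$ are arbitrary bounded $\G_t$-predictable $k\times k$ matrices, $\rho_0\in R^k$ is arbitrary, and $\lambda$ is fixed.

Let $\Psi$ solve $d\Psi=\bar A\Psi\,dt+\sum_a\bar H^a\Psi\,dY^a$ with $\Psi_0={\rm Id}$. It is invertible, and the suprema of $|\Psi|$ and $|\Psi^{-1}|$ have all moments. Put
\[
\tilde H^a(i)=\Psi^{-1}\Delta H^a(i)\Psi,\qquad
\tilde A(i)=\Psi^{-1}\Bigl(\Delta A(i)-\sum_a\bar H^a\Delta H^a(i)\Bigr)\Psi .
\]
Both have $\lambda$-average zero. Define $\Sigma_t$ and a subspace $V_t$ by
\begin{equation}\label{Sigma}
\dot\Sigma=\sum_{i,a}\lambda(i)\,\tilde H^a(i)\,\Sigma\,\tilde H^a(i)^\top,\qquad
\Sigma_0=\rho_0\rho_0^\top,\qquad V_t={\rm Range}\,\Sigma_t .
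\end{equation}
Our basic assumption is the following.

\head{(C):} A.e., $\tilde A_t(i)V_t\subset V_t$ for every active action $i$.

\vskip6pt Split the digits of $\xi$ into independent uniform seeds $\xi_1,\xi_2,\dots$. Enlarge the space so that it carries an $R^m$-valued white noise $W(dt,dr)$ on $I\times[0,1)$, independent of $\xi$, with $Y_t=W([0,t]\times[0,1))$. The centered noise $W(dt,dr)-dY_t\,dr$ is then independent of $(\xi,Y)$. Let ${\cal F}_t$ be the augmented filtration generated by $\xi$ and $W$. For square integrable ${\cal F}_t$-predictable $\phi$,
\begin{equation}\label{proj}
E\Bigl[\int_0^t\!\!\int\phi_s(r)W^a(ds,dr)\Bigm|\G_T\Bigr]
=\int_0^tE\Bigl[\int\phi_s(r)\,dr\Bigm|\G_s\Bigr]dY^a_s .
\end{equation}
This is seen by testing against stochastic integrals with respect to $Y$. We always take predictable versions of conditional expectations.

\head{Definition 3.1} A \emph{plan} is an ${\cal F}_t$-predictable field $\pi_t(r)$, $r\in[0,1)$, whose values are active actions. Its \emph{state} $\rho^\pi$ starts at $\rho_0$ and solves
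\[
d\rho=\int A(\pi(r))\rho\,dr\,dt+\sum_a\int H^a(\pi(r))\rho\,W^a(dt,dr).
\]
With $\Lambda^\pi_t(i)={\rm Leb}\{r:\pi_t(r)=i\}$, its \emph{defect} is
\[
D^\pi_t(i)=E\bigl[\rho^\pi_t\,(\Lambda^\pi_t(i)-\lambda_t(i))\bigm|\G_t\bigr].
\]
A plan is \emph{exact} if $D^\pi=0$ a.e.

\vskip6pt We write $|D|=\max_i|D(i)|$, and $\|D\|$ for its norm in $L_2(dt\otimes P)$. The distance between two $U$-valued fields is
\[
d(\pi,\pi')=E\int_0^T\!\!\int_0^1\one_{\{\pi_t(r)\ne\pi'_t(r)\}}\,dr\,dt .
\]
A regular control with active values is a plan that does not depend on $r$, and its state solves (\ref{zakai}). Until the end of Section 5, all regular controls have active values.

Order $U$, and for a probability vector $\mu$ let $q(\mu,r)$ be the first action at which the cumulative sum of $\mu$ exceeds $r$. The \emph{basic plan} is $\pi^o_t(r)=q(\lambda_t,r)$. It is exact because $\Lambda^{\pi^o}=\lambda$.

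To \emph{mix} finitely many plans means to select one of them at time zero by means of a seed not used before. Apart from the final limit in Theorem 5.2, every plan we construct uses finitely many seeds, so such a seed is always available.

\head{Lemma 3.2} (a) All moments of $\sup_t|\rho^\pi_t|$ are bounded uniformly in $\pi$, and
\[
E\sup_t|\rho^\pi_t-\rho^{\pi'}_t|^2\le C\,d(\pi,\pi')^{1/2},\qquad
\|D^\pi-D^{\pi'}\|\le C\,d(\pi,\pi')^{1/4}.
\]
(b) If $\pi$ is exact then $E[\rho^\pi_t|\G_t]=\bar\rho_t$. An exact regular control realizes $\lambda$.

\noindent(c) The defect of a mixture is the corresponding average of the defects. The defect vanishes on every $\G_t$-predictable set on which the plan equals $\pi^o$. If $\tau$ is a $\G_t$-stopping time and $\pi$ is replaced by $\pi^o$ after $\tau$, the defect becomes $D^\pi\one_{[0,\tau]}$.

\head{Proof.} Part (a) follows from the Burkholder, Cauchy--Schwarz and Gronwall inequalities. If $D^\pi=0$, then (\ref{proj}) shows that $E[\rho^\pi_t|\G_t]$ solves the same linear equation as $\bar\rho$. This gives (b). Part (c) is immediate from the definitions. $\bullet$

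\vskip6pt By It\^o's formula, $v^\pi=\Psi^{-1}\rho^\pi$ satisfies
\begin{equation}\label{v}
dv=\int\tilde A(\pi(r))v\,dr\,dt+\sum_a\int\tilde H^a(\pi(r))v\,W^a(dt,dr),\qquad v_0=\rho_0 .
\end{equation}
We write $v^o$ for $v^{\pi^o}$. Call a $\G_t$-predictable family $g=(g_t(i))_{i\in U}$ of vectors \emph{tangent} if, a.e., $\sum_ig_t(i)=0$, $g_t(i)=0$ for inactive $i$, and $\Psi_t^{-1}g_t(i)\in V_t$ for all $i$.

\head{Lemma 3.3} (a) We have $\Sigma_t=E[v^o_t(v^o_t)^\top|\G_t]$. The subspaces $V_t$ contain $\rho_0$ and are nondecreasing and left continuous in $t$. A.e., $\tilde H^a_t(i)V_t\subset V_t$ for all $a$ and all active $i$.

\noindent(b) Under (C), every plan satisfies $v^\pi_t\in V_t$ for all $t$, and its defect is tangent.

\head{Proof.} For the basic plan, the integrals in $r$ of $\tilde A(\pi^o(r))$ and $\tilde H^a(\pi^o(r))$ vanish. Hence It\^o's formula and (\ref{proj}) show that the conditional second moment of $v^o$ solves (\ref{Sigma}). So $\Sigma$ is nonnegative definite, continuous and nondecreasing. Its range is nondecreasing and its rank is lower semicontinuous. Thus $V$ is left continuous and takes finitely many values along each path.

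On an interval where $V$ is constant, let $y\perp V$. Then for almost every $t$,
\[
0=y^\top\dot\Sigma y=\sum_{i,a}\lambda(i)\,|\Sigma^{1/2}\tilde H^a(i)^\top y|^2 .
\]
So $\tilde H^a(i)^\top y\perp V$ for active $i$. This proves (a).

For (b), put $\sigma_p=\inf\{t:\dim V_t>p\}\wedge T$ and $\sigma_{-1}=0$. On $(\sigma_{p-1},\sigma_p]$ the space $V_t$ is constant and $\G_{\sigma_{p-1}}$-measurable. Let $\Pi$ be the orthogonal projection on its complement. By (a) and (C), $\Pi\tilde A(i)=\Pi\tilde A(i)\Pi$ and $\Pi\tilde H^a(i)=\Pi\tilde H^a(i)\Pi$ a.e.\ on this interval, for active $i$. Therefore $\Pi v^\pi$ solves a homogeneous linear equation there. By induction on $p$ it starts from zero, and so it vanishes. Since $V_t$ and $\Psi_t$ are $\G_t$-measurable, the defect is tangent. $\bullet$

\section{Correction of Small Defects}

In this section and the next we assume (C). We first show that, on large sets, every uniformly small tangent family is a defect.

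\head{Definition 4.1} A $\G_t$-predictable set $G$ is \emph{correctable} if for every $\varepsilon>0$ there is $\gamma>0$ with the following property. For every tangent $g$ with $|g|\le\gamma\one_G$, there are a plan $\pi$, equal to $\pi^o$ outside $G$, and a $\G_t$-stopping time $\tau\le T$, such that $P(\tau<T)\le\varepsilon$ and $D^\pi=g$ a.e.\ on $[0,\tau]$.

\head{Lemma 4.2} Finite unions of correctable sets are correctable, and countably many correctable sets cover $I\times\Omega$ up to a null set.

\head{Proof.} For $G_1\cup G_2$, apply the definition with $\varepsilon/2$ to $2g\one_{G_1}$ and to $2g\one_{G_2\setminus G_1}$. Mix the two plans with equal weights and take the smaller stopping time.

\emph{Step 1: the covering sets.} Fix a refining sequence of finite partitions of $R^k$ that generates the Borel sets. Choose one of them, $\{B_1,\dots,B_K\}$, a rational $s\in[0,T)$ and an integer $N$. Let $M_s$ be the $k\times K$ matrix with columns
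\[
M^l_s=E[v^o_s\one_{\{v^o_s\in B_l\}}\mid\G_s],
\]
and let $R$ be its Moore--Penrose inverse. Matrix norms below are operator norms. Let $G$ be the set of $(t,\omega)$ with $t>s$ such that
\[
V_t={\rm Range}\,M_s,\quad |M_s|+|R|\le N,\quad |\Psi_t|+|\Psi_t^{-1}|\le N,\quad
\lambda_t(i)\notin(0,1/N)\ \hbox{ for all } i .
\]

By Lemma 3.3(a), $V_s$ is the linear span of the support of the conditional law of $v^o_s$. The range of $M_s$ lies in $V_s$ and increases as the partition is refined. A vector orthogonal to all these ranges is orthogonal to $v^o_s$ almost surely under that conditional law. Hence the range equals $V_s$ once the partition is fine enough, depending on $\omega$. Also, for each $t>0$ we have $V_t=V_s$ for some rational $s<t$. So the countably many sets $G$ cover $I\times\Omega$ up to a null set.

\emph{Step 2: each $G$ is correctable.} Let $g$ be tangent with $|g|\le\gamma\one_G$. After a change on a null set, the tangency conditions hold everywhere. For $t\ge s$, starting from $M_s$, solve the finite dimensional equation
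\begin{align}
dM^l_t&=\sum_ic^l_t(i)\Bigl(\tilde A_t(i)M^l_t\,dt+\sum_a\tilde H^a_t(i)M^l_t\,dY^a_t\Bigr),
\qquad l=1,\dots,K,\label{M}\\
c_t(i)&=R\bigl({\rm Id}+(M_t-M_s)R\bigr)^{-1}\Psi_t^{-1}g_t(i)\in R^K,\nonumber
\end{align}
where $c_t=0$ outside $G$. We solve it up to
\[
\tau=\inf\{t>s:|M_t-M_s|\ge1/(2N)\}\wedge T .
\]
Before $\tau$ the coefficients are Lipschitz in $M_t$ and bounded by $C\gamma$, with $C$ independent of $g$. So there is a unique $\G_t$-adapted solution, and $P(\tau<T)\le C'\gamma^2$. Moreover $|c^l_t(i)|\le2N^2\gamma$. Choose $\gamma$ so that $C'\gamma^2\le\varepsilon$ and $2N^2\gamma\le1/N$. Then $\lambda_t+c^l_t$ is a probability vector carried by the active actions.

Define $\pi_t(r)=q(\lambda_t+c^l_t,r)$ for $s<t\le\tau$ on the event $\{v^o_s\in B_l\}$, and put $\pi=\pi^o$ at all other times. This plan equals $\pi^o$ outside $G$. By (\ref{v}) and (\ref{proj}), the process $E[v^\pi_t\one_{\{v^o_s\in B_l\}}|\G_t]$ solves (\ref{M}) on $[s,\tau]$, now read as a linear equation with $c$ given. It therefore equals $M^l_t$. Consequently
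\[
\Psi_t^{-1}D^\pi_t(i)=M_tc_t(i)\qquad\hbox{on }(s,\tau].
\]

On $G$, the columns of $M_t$ lie in $V_t$ by Lemma 3.3(b), and $M_sR$ is the orthogonal projection on $V_t$. So the invertible matrix ${\rm Id}+(M_t-M_s)R$ maps $V_t$ onto itself and agrees there with $M_tR$. Since $\Psi_t^{-1}g_t(i)\in V_t$, we obtain $M_tc_t(i)=\Psi_t^{-1}g_t(i)$. Outside $G$ both $D^\pi$ and $g$ vanish. $\bullet$

\vskip6pt The next lemma passes from uniformly small defects to defects that are small in mean.

\head{Lemma 4.3} Let $G$ be correctable and $\varepsilon>0$. There is $\delta>0$ such that every plan $\pi$ with $\pi=\pi^o$ outside $G$ and $\|D^\pi\|\le\delta$ lies within distance $\varepsilon$ of an exact plan that equals $\pi^o$ outside $G$.

\head{Proof.} Fix $w\in(0,1)$ with $3wT<\varepsilon$. Let $\gamma$ correspond to $w$ in Definition 4.1, and put $\eta=w\gamma$. Let $\pi'$ equal $\pi$ where $|D^\pi_t|\le\eta/2$, and $\pi^o$ elsewhere. Then $d(\pi,\pi')\le4\delta^2/\eta^2$.

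Consider the continuous martingale and the stopping time
\[
Z_t=E\Bigl[\sup_s|\rho^\pi_s-\rho^{\pi'}_s|\Bigm|\G_t\Bigr],\qquad
\tau_1=\inf\{t:Z_t\ge\eta/2\}\wedge T .
\]
Where $|D^\pi_t|\le\eta/2$ we have $|D^{\pi'}_t-D^\pi_t|\le Z_t$, and elsewhere $D^{\pi'}_t=0$. Hence $|D^{\pi'}|\le\eta\one_G$ a.e.\ on $[0,\tau_1]$. By Lemma 3.2(a) and Doob's inequality, $P(\tau_1<T)\le w$ if $\delta$ is small enough, uniformly in $\pi$.

The family
\[
g=-\frac{1-w}{w}\,D^{\pi'}\one_{[0,\tau_1]}
\]
is tangent by Lemma 3.3(b), and $|g|\le\gamma\one_G$. Let $\pi''$ and $\tau_2$ be the plan and the stopping time that Definition 4.1 provides for it. Mix $\pi'$ and $\pi''$ with weights $1-w$ and $w$, and switch to $\pi^o$ after $\tau_1\wedge\tau_2$. By Lemma 3.2(c) the result is exact. Its distance from $\pi$ is at most $4\delta^2/\eta^2+3wT$, which is less than $\varepsilon$ for small $\delta$. $\bullet$

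\section{Existence of Exact Realizations}

We now replace the white noise by chattering. The order of the choices matters. The admissible error in Lemma 4.3 depends on $G$, so $G$ must be fixed before the accuracy of the chattering, and the basic plan must be kept outside $G$.

We use two standard limit theorems.

\head{(L1)} \cite[Theorem IX.7.3]{JS} Let $N^j$ be continuous square integrable vector martingales, null at zero, on a fixed filtered space. Suppose that, for each $t$ and in probability, $\langle N^j\rangle_t\to C_t$ with $C$ continuous, and $\langle N^j,N\rangle_t\to0$ for every bounded martingale $N$. Then $N^j$ converges stably to a process which, conditionally on the original space, is centered Gaussian with independent increments and covariance $C$.

\head{(L2)} \cite[Theorem 5.4]{KP} Let $X^j$ be continuous matrix semimartingales whose drifts and brackets have uniformly bounded densities in time. If $X^j$ converges in law to $X$, jointly with other variables, then the solutions of $d\rho^j=dX^j\rho^j$, $\rho^j_0=\rho_0$, converge jointly with them to the solution of $d\rho=dX\rho$.

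\head{Lemma 5.1} Let $\pi$ be an exact plan, equal to $\pi^o$ outside a correctable set $G_0$. Let $u$ be a regular control and let $\varepsilon>0$. There is a correctable set $G\supset G_0$ with the following property. For every $\delta>0$ there are a plan $\pi'$, equal to $\pi^o$ outside $G$, and a regular control $u'$ such that
\[
\|D^{\pi'}\|\le\delta,\qquad d(\pi',u')\le\varepsilon,\qquad d(\pi',u)\le d(\pi,u)+\varepsilon .
\]

\head{Proof.} \emph{Step 1: notation.} Call a $U$-valued field $f$ \emph{elementary} if it has the following two properties. It is constant on each cell $(t_p,t_{p+1}]\times J$ of a finite dyadic grid. Its value on that cell is a function of finitely many seeds and of the $W$-masses of finitely many dyadic rectangles in $[0,t_p]\times[0,1)$, and this function is continuous almost everywhere for the law of its arguments. Sets with null boundary form a generating algebra, so every plan is a limit of elementary fields for the distance $d$.

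Put $\kappa_t(i)=i$ if $i$ is active, and otherwise let $\kappa_t(i)$ be the first active action. Let $\zeta^j_t$ be the fractional part of $jt$. For a $\G_t$-predictable set $G$ define
\[
W^{j,G}(dt,dr)=\one_G\,\delta_{\zeta^j_t}(dr)\,dY_t+\one_{G^c}\,W(dt,dr).
\]
Write $W^j$ when $G=I\times\Omega$. Let $f[W^{j,G}]$ be the field obtained from $f$ by using the masses of $W^{j,G}$ in place of those of $W$.

\emph{Step 2: convergence of the noise.} Let ${\cal A}$ be generated by $\xi$, $Y$ and $\one_{G^c}W$. For bounded $\G_t$-predictable $\phi$ and dyadic intervals $J$, consider the martingales
\[
\int_0^\cdot\phi\,\one_G\,(\one_J(\zeta^j)-|J|)\,dY^a .
\]
By the Riemann--Lebesgue lemma for periodic functions, their brackets with any bounded martingale tend to zero. By the same lemma, their mutual brackets tend to
\[
\delta_{aa'}\,(|J\cap J'|-|J||J'|)\int_0^\cdot\phi\phi'\one_G\,dt .
\]
These are the conditional covariances, given ${\cal A}$, of the conditionally Gaussian processes $\int_0^\cdot\phi\one_G(W^a(dt,J)-|J|dY^a)$. By (L1), therefore,
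\begin{equation}\label{clt}
\int_0^\cdot\phi\,\one_G\one_J(\zeta^j)\,dY^a\ \Longrightarrow\ \int_0^\cdot\phi\,\one_G\,W^a(dt,J).
\end{equation}
This convergence is joint for finitely many $(\phi,J,a)$ and any ${\cal A}$-measurable variables. In addition, $\int_0^\cdot\phi\one_J(\zeta^j)dt\to|J|\int_0^\cdot\phi\,dt$ uniformly, almost surely. In particular the rectangle masses of $W^{j,G}$ converge jointly in law to those of $W$. By continuous mapping, so do the cell values of $f[W^{j,G}]$ to those of $f$.

\emph{Step 3: choice of $G$.} Choose an elementary $f^0$ with $d(f^0,\pi)\le\varepsilon/5$. A rectangle mass of $W^{j,G}$ differs from that of $W^j$ by at most $2(m|G^c|)^{1/2}$ in $L_2$, uniformly in $j$. The functions defining $f^0$ are locally constant outside closed null sets. By Step 2 and the portmanteau theorem,
\begin{equation}\label{shadow}
\limsup_j\,d\bigl(f^0[W^{j,G}],f^0[W^j]\bigr)\le\varepsilon/5
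\end{equation}
as soon as $|G^c|$ is small enough. By Lemma 4.2 we can fix a correctable $G\supset G_0$ for which (\ref{shadow}) holds and $|G^c|\le\varepsilon/5$.

\emph{Step 4: chattering.} Now let $\delta>0$. For an elementary $f$, let $\pi^f$ equal $\kappa(f)$ on $G$ and $\pi^o$ outside $G$. Since $\pi=\pi^o$ outside $G$, we have $d(\pi^f,\pi)\le d(f,\pi)$. By Lemma 3.2(a) we can choose $f$ with $d(f,\pi)\le\varepsilon/5$ and $\|D^{\pi^f}\|\le\delta/2$. Define
\[
u^j_t=\kappa_t\bigl(f^0[W^j]_t(\zeta^j_t)\bigr),\qquad
\pi^j_t(r)=\begin{cases}\kappa_t\bigl(f[W^{j,G}]_t(\zeta^j_t)\bigr)&\hbox{on } G,\\
\pi^o_t(r)&\hbox{outside } G.\end{cases}
\]
The noise $W^j$ is a functional of $Y$, so $u^j$ is a regular control.

On each cell of a common grid, the proportion of time during which $\zeta^j\in J$ tends to $|J|$. Hence Step 2 and (\ref{shadow}) give
\[
\limsup_j d(\pi^j,u^j)\le|G^c|+d(f,f^0)+\varepsilon/5\le4\varepsilon/5 .
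\]
Since $u$ is ${\cal A}$-measurable, Step 2 also gives
\[
d(\pi^j,u)\to d(\pi^f,u)\le d(\pi,u)+\varepsilon/5 .
\]

The state of $\pi^j$ solves $d\rho^j=dX^j\rho^j$ for a matrix semimartingale $X^j$. The part of $X^j$ outside $G$ is ${\cal A}$-measurable and does not depend on $j$. The part on $G$ is a finite sum over cells and actions $i$. Each term is the indicator that $f[W^{j,G}]$ equals $i$ on the cell, times an increment of
\[
\int_0^\cdot\one_G\one_J(\zeta^j)\Bigl(A(\kappa(i))\,dt+\sum_aH^a(\kappa(i))\,dY^a\Bigr).
\]
By (\ref{clt}), $X^j$ converges to the corresponding semimartingale for $\pi^f$. By (L2), $\rho^j$ converges to $\rho^{\pi^f}$, jointly with the variables of Step 2.

For bounded $\G_t$-predictable $\psi$, the processes $\int_0^\cdot\psi(\Lambda^{\pi^j}(i)-\lambda(i))dt$ have bounded Lipschitz constants and converge jointly as well. With the moment bounds of Lemma 3.2(a), we obtain
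\[
E\int_0^T\psi_t\cdot D^{\pi^j}_t(i)\,dt\to E\int_0^T\psi_t\cdot D^{\pi^f}_t(i)\,dt .
\]
The defects are bounded in $L_2$, so $D^{\pi^j}\to D^{\pi^f}$ weakly in $L_2$.

By Mazur's lemma, some finite convex combination of the $D^{\pi^j}$, with all indices as large as we wish, has norm at most $\delta$. Mix the plans $\pi^j$ with these weights, and mix the controls $u^j$ with the same weights and the same new seed. The resulting $\pi'$ and $u'$ have the required properties. $\bullet$

\head{Theorem 5.2} Let $U$ be finite, let $A$ and $H^a$ be bounded and $\G_t$-predictable, and let $\lambda$ be a relaxed control satisfying (C). Then there is a regular control for which the solution of (\ref{zakai}) satisfies (\ref{real}).

\head{Proof.} Put $\varepsilon_n=2^{-n}T$. We construct regular controls $u_n$ and exact plans $\pi_n$, each equal to $\pi^o$ outside a correctable set, with $d(\pi_n,u_n)\le\varepsilon_n$. Start with $\pi_0=\pi^o$ and any regular control $u_0$.

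Given $(\pi_n,u_n)$, apply Lemma 5.1 with $\varepsilon=\varepsilon_{n+1}/2$ to obtain $G$. Let $\delta$ be given by Lemma 4.3 for this $G$ and the same $\varepsilon$. For this $\delta$, Lemma 5.1 yields $\pi'$ and $u_{n+1}=u'$. Lemma 4.3 then yields an exact plan $\pi_{n+1}$ within $\varepsilon_{n+1}/2$ of $\pi'$. We have
\[
d(\pi_{n+1},u_{n+1})\le\varepsilon_{n+1},\qquad
d(u_{n+1},u_n)\le d(u_{n+1},\pi')+d(\pi',u_n)\le\varepsilon_n+\varepsilon_{n+1}.
\]

By the Borel--Cantelli lemma, $u_n$ is eventually constant in $n$ a.e. The limit $u$ is a regular control, because each $u_n$ is predictable with respect to the seed and $Y$ alone. Since $d(\pi_n,u)\to0$, Lemma 3.2(a) gives $D^u=0$. Lemma 3.2(b) completes the proof. $\bullet$

\section{Necessary and Sufficient Conditions of Realizability}

We return to the partially observed system of Section 2. The following lemma is the source of the necessary conditions.

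\head{Lemma 6.1} Let $z\ne z'$ have positive prior probability. Suppose the only transition into or out of either state is $z\to z'$, with rate $\alpha_t(i)\ge0$. Let $\tau$ be a $\G_t$-stopping time, and suppose that a.e.\ before $\tau$ the vector $c_t=h_t(z',i)-h_t(z,i)$ is the same for all active $i$. Put $\bar x=\bar\rho(z')/\bar\rho(z)$. If $\lambda$ is realizable then, a.e.\ before $\tau$ and for all active $i$,
\[
F_t(i):=(1+\bar x_t)\,\Delta\alpha_t(i)-\bar x_t\,c_t\cdot\Delta h_t(z,i)=0 .
\]

\head{Proof.} Let $u$ realize $\lambda$. Since $\rho^u(z)>0$, (\ref{real}) shows that $u$ takes only active values, and takes each of them with positive conditional probability. Before $\tau$, the ratio $x=\rho^u(z')/\rho^u(z)$ satisfies
\[
dx=\alpha(u)(1+x)\,dt+x\,c\cdot(dY-h(z,u)\,dt),
\]
and $\bar x$ satisfies the averaged equation. Thus $e=x-\bar x$ satisfies $e_0=0$ and
\[
de=e\bigl[(\alpha(u)-c\cdot h(z,u))\,dt+c\cdot dY\bigr]+F(u)\,dt .
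\]
All these processes have moments of every order. It\^o's formula gives
\[
E\bigl[\rho^u(z)e^2\bigr]_{t\wedge\tau}\le C\,E\int_0^{t\wedge\tau}\rho^u(z)e^2\,ds
+2E\int_0^{t\wedge\tau}\bigl(\rho^u(z')-\bar x\rho^u(z)\bigr)F(u)\,ds .
\]
The last expectation vanishes by (\ref{real}), because $F(i)$ and $\bar x$ are $\G_t$-adapted and $\bar\rho(z')=\bar x\bar\rho(z)$. Gronwall's inequality gives $e=0$ up to $\tau$. Hence $F_t(u_t)=0$ a.e.\ before $\tau$, and so $F_t(i)=0$ for every active $i$. $\bullet$

\vskip6pt For sufficiency we use a condition that involves only the actions actually mixed.

\head{(S):} A.e., either $\lambda_t$ is a Dirac mass, or for all $z\ne z'$ the function $i\mapsto h_t(z,i)-h_t(z',i)$ is not constant on the active actions.

\head{Theorem 6.2} Consider the system of Section 2.

\noindent(a) Every relaxed control satisfying (S) is realized by a regular control, whatever the transition rates and the prior.

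\noindent(b) Let $h$ not depend on $(t,\omega)$. Then every relaxed control is realizable for all rates and all priors if and only if (\ref{sep}) holds.

\head{Proof.} (a) We verify (C). Where $\lambda_t$ is a Dirac mass, $\tilde A_t(i)=0$ for the active action, and there is nothing to prove.

Let $S_t=\{z:\bar\rho_t(z)>0\}$, and let $R^{S_t}$ be the corresponding coordinate subspace. By variation of constants,
\[
\bar\rho_t(z')=\Theta_t\Bigl(\rho_0(z')+\int_0^t\Theta_s^{-1}\sum_{z\ne z'}\bar\rho_s(z)\bar Q_s(z,z')\,ds\Bigr)
\]
for a positive process $\Theta$ depending on $z'$. Hence $S_t$ is nondecreasing, and a.e.\ no active action has a positive rate from $S_t$ to its complement. So $R^{S_t}$ is a.e.\ invariant under $\Delta A(i)-\sum_a\bar H^a\Delta H^a(i)$ for active $i$. It remains to show that ${\cal V}_t:=\Psi_tV_t$ equals $R^{S_t}$ at almost every point where $\lambda_t$ is not a Dirac mass.

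The state of the basic plan is nonnegative, since its equation has diagonal noise and nonnegative off-diagonal drift. Its conditional mean is $\bar\rho_t$. By Lemma 3.3(a) it follows that $\bar\rho_t\in{\cal V}_t\subset R^{S_t}$. By the same lemma, ${\cal V}_t$ is a.e.\ invariant under the diagonal matrices $H^a(i)-H^a(j)$ with $i,j$ active. By (S) their entries separate the points of $S$. Together with the identity they therefore generate the algebra of all diagonal matrices. Applying this algebra to $\bar\rho_t$ gives ${\cal V}_t=R^{S_t}$. Thus (C) holds and Theorem 5.2 applies.

(b) Condition (\ref{sep}) implies (S) for every $\lambda$. Suppose (\ref{sep}) fails for $z,z',i,j$. Take the uniform prior on $\{z,z'\}$ and $\lambda=\frac12(\delta_i+\delta_j)$. Let the only transition be $z\to z'$, with $\alpha(j)=0$ and
\[
\alpha(i)>|c|\,|h(z,i)-h(z,j)|,\qquad c=h(z',i)-h(z,i).
\]
Lemma 6.1 applies with $\tau=T$, but $F_t(i)>0$. So $\lambda$ is not realizable. $\bullet$

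\vskip6pt Suppose now that $Q=0$ and that the prior charges every state. The hidden state is then an unknown constant indexing a finite family of models. Realization means that one and the same control produces, in each model, the law of $Y$ prescribed by $\lambda$ and the conditional action law $\lambda_t$. For two models define the time at which the mixed actions begin to affect them differently:
\[
\tau_{zz'}=\inf\Bigl\{t:\int_0^t\sum_i\lambda_s(i)\,|\Delta h_s(z,i)-\Delta h_s(z',i)|^2ds>0\Bigr\}\wedge T .
\]

\head{Theorem 6.3} Let $Q=0$ and $\rho_0(z)>0$ for all $z$. A relaxed control $\lambda$ is realizable if and only if, for all $z\neq z'$,
\begin{equation}\label{static}
\bigl(\bar h_t(z)-\bar h_t(z')\bigr)\cdot\Delta h_t(z,i)=0
\quad\hbox{a.e.\ before }\tau_{zz'},\hbox{ for all active } i .
\end{equation}

\head{Proof.} Necessity is Lemma 6.1 with $\alpha=0$ and $\tau=\tau_{zz'}$.

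For sufficiency, note that all matrices are now diagonal. Equation (\ref{Sigma}) gives
\[
\Sigma_t(z,z')=\rho_0(z)\rho_0(z')\exp\langle f_z,f_{z'}\rangle_t ,
\]
where $f_z=\Delta h(z,\cdot)$ and the scalar product is that of $L_2([0,t]\times U,\,ds\,\lambda_s;R^m)$. The kernel $\exp\langle\cdot,\cdot\rangle$ is strictly positive definite on distinct vectors. Indeed, it is a Gram matrix of exponentials of distinct linear functionals of a Gaussian vector, and these exponentials are linearly independent. Therefore
\[
V_t=\{v: v(z)/\rho_0(z)=v(z')/\rho_0(z')\hbox{ whenever } t\le\tau_{zz'}\}.
\]
The matrix $\tilde A(i)$ has diagonal entries $-\bar h(z)\cdot\Delta h(z,i)$. A.e.\ before $\tau_{zz'}$ we have $\Delta h(z,i)=\Delta h(z',i)$ for active $i$, so by (\ref{static}) the entries at $z$ and $z'$ agree. This is (C), and Theorem 5.2 applies. $\bullet$

\head{Remark 6.4} Let $m=1$ and $U\subset R$. If $h(z,i)=g_z\,i$ with distinct gains, then (\ref{sep}) holds and every relaxed control is realizable. If $Q=0$ and $h(z,i)=c_z+i$ with two distinct offsets of positive prior probability, then $\tau_{zz'}=T$, and (\ref{static}) holds only when $\lambda_t$ is a Dirac mass a.e.

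\head{Remark 6.5} Let $U$ be a compact metric space. Suppose that $Q$, $h$ and finitely many running costs are continuous in the action, and that (\ref{sep}) holds. By Carath\'eodory's theorem and measurable selection, a relaxed control can be replaced by a predictable mixture of a bounded number of predictable actions with the same averages of $Q$, $h$ and these costs. Merge coinciding actions and regard the labels as a finite action set. Since predictable coefficients are allowed, Theorem 6.2(a) applies. Thus some regular control gives exactly the same law of $((Y_s)_{s\le t},z_t)$ for each $t$, and exactly the same values of these costs.

\section{Chattering and the Law of the Hidden Path}

Exact realization removes the approximation error. The next result shows that it need not remove chattering.

\head{Theorem 7.1} Let $h$ and $\lambda$ not depend on $(t,\omega)$, and let $z,z'$ have positive prior probability. Put $g=\Delta h(z,\cdot)-\Delta h(z',\cdot)$. If $u$ realizes $\lambda$ and $g(i)\neq0$, then almost surely there is no interval $(0,\varepsilon)$ on which $u=i$ almost everywhere.

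In particular, suppose $z\ne z'$, there are two actions, both active, and (\ref{sep}) holds. Then every realization almost surely switches infinitely often in every interval $(0,\varepsilon)$.

\head{Proof.} Orders of magnitude refer to $t\downarrow0$ and, unless stated otherwise, hold in every $L_p$ with $p<\infty$. Put $N_t=\int_0^tg(u_s)\cdot dY_s$. By (\ref{zakai}),
\[
\frac{\rho^u_t(z)}{\rho_0(z)}=1+O(t^{1/2}),\qquad
\frac{\rho^u_t(z)}{\rho_0(z)}-\frac{\rho^u_t(z')}{\rho_0(z')}
=N_t+(\bar h(z)-\bar h(z'))\cdot Y_t+O(t).
\]
Since $\bar g=0$, (\ref{real}) gives $E[\rho^u_t(z)g(u_t)|\G_t]=0$ a.e., and likewise for $z'$. The first expansion yields $E[g(u_t)|\G_t]=O(t^{1/2})$. The second then yields $E[N_tg(u_t)|\G_t]=O(t)$. Applying It\^o's formula to $N^2$ and conditioning, we get
\[
E[N_t^2|\G_t]\le t\max|g|^2+O(t^{3/2}).
\]

Let $\Gamma$ be the event that $u=i$ almost everywhere on some initial interval. By Blumenthal's law, $\Gamma$ is measurable with respect to $\xi$ up to a null set, so it is independent of $Y$. On $\Gamma$ we have $N_t=g(i)\cdot Y_t$ for all small $t$. Hence
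\[
E[N_t^2|\G_t]\ge P(\Gamma)\,(g(i)\cdot Y_t)^2+o(t),
\]
with the error in $L_1$. The variable $Y_t/\sqrt t$ is standard Gaussian and thus unbounded, so the two bounds force $P(\Gamma)=0$. The law of $(\xi,Y)$ under $P^u$ is equivalent to its law under $P$. Finally, with two active actions, (\ref{sep}) makes both values of $g$ nonzero. $\bullet$

\vskip6pt Definition 2.1 concerns the hidden state at one time. It can be strengthened to finitely many times, but in general not to all times.

\head{Theorem 7.2} (a) Suppose (S) holds and $\lambda_t$ is a.e.\ not a Dirac mass. For any $0<s_1<\dots<s_p<T$, some realization of $\lambda$ also reproduces the joint law of $(Y,z_{s_1},\dots,z_{s_p},z_T)$.

\noindent(b) Let $h$ not depend on $(t,\omega)$, and let $Q$ be constant and uncontrolled. Suppose $\rho_0(z)>0$ and $Q(z,z')Q(z',z)>0$ for some $z\ne z'$. If (\ref{sep}) holds and a realization of $\lambda$ reproduces the joint law of $Y$ and the whole hidden path, then $\lambda_t$ is a Dirac mass a.e.

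\head{Proof.} (a) Apply Theorem 5.2 to the finite chain $(z_{t\wedge s_1},\dots,z_{t\wedge s_p},z_t)$. As in the proof of Theorem 6.2, we have ${\cal V}_t\subset R^{S_t}$ for this chain, and it suffices to prove equality a.e.

Put $s_0=0$ and $s_{p+1}=T$. On $(s_l,s_{l+1})$, group the states into blocks according to their first $l$ coordinates, which are frozen. We claim that ${\cal V}_t$ contains the restriction of $\bar\rho_t$ to each block. For $l=0$ there is one block and this is clear. For $l\ge1$, suppose ${\cal V}_{s_l}=R^{S_{s_l}}$. The claim then follows from ${\cal V}_t\supset\Psi_t\Psi_{s_l}^{-1}{\cal V}_{s_l}$, since the flow preserves the blocks.

Within a block, the states of $S_t$ are distinguished by their last coordinate. So the argument with diagonal matrices gives ${\cal V}_t=R^{S_t}$ for almost every $t\in(s_l,s_{l+1})$. Both dimensions are left continuous, so equality also holds at $s_{l+1}$. This completes the induction.

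(b) Write $L^u_T({\bf z})$ for the likelihood along a fixed hidden path ${\bf z}$. Equality of the joint laws means that
\[
E[L^u_T({\bf z})|\G_T]=L^\lambda_T({\bf z})
\]
for almost every ${\bf z}$. Both sides are continuous in $L_1$ as functions of the jump times. So the identity holds for every path that alternates finitely often between $z$ and $z'$, starting from $z$, and for limits in which jump times merge or reach the ends of $I$.

Fix $t$ and divide $[0,t]$ into $n$ equal intervals $I_l$. Put $\varphi=h(z',\cdot)-h(z,\cdot)$, and let $P'$ have density $L^u_T$ evaluated along the constant path $z$. Changing that path to $z'$ on $I_l$ multiplies the likelihood by
\[
R_l=\exp\Bigl(\int_{I_l}\varphi(u)\cdot(dY-h(z,u)\,ds)-\frac12\int_{I_l}|\varphi(u)|^2ds\Bigr).
\]
Let $R^\lambda_l$ be the same expression with $\bar\varphi$ and $\bar h$. Changing the path on one interval or on two, Bayes' formula gives
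\[
E'[R_l|\G_T]=R^\lambda_l,\qquad E'[R_lR_{l'}|\G_T]=R^\lambda_lR^\lambda_{l'}\quad(l\ne l').
\]
Thus the variables $R_l-R^\lambda_l$ are conditionally centered and uncorrelated given $Y$. Let $Y(I_l)$ be the increment of $Y$ over $I_l$. Then
\[
E'\Bigl|\sum_l(R_l-R^\lambda_l)Y(I_l)\Bigr|^2=\sum_lE'\bigl[(R_l-R^\lambda_l)^2|Y(I_l)|^2\bigr]=O(1/n).
\]
On the other hand, $R_l-R^\lambda_l=\int_{I_l}\Delta\varphi(u)\cdot dY+O(1/n)$ in $L_2(P')$. So the sum converges in probability to the covariation $\int_0^t\Delta\varphi_s(u_s)\,ds$. Hence $\Delta\varphi_s(u_s)=0$ a.e.

By (\ref{real}), each active action is taken with positive conditional probability. So $\varphi$ is constant on the active actions, and by (\ref{sep}) only one action is active. $\bullet$

\head{Remark 7.3} Two questions remain open here. For a given moving chain and a given relaxed control we have proved that (C) is sufficient, but not that it is necessary. Also, Lemma 4.2 inverts a finite matrix, and the method does not cover a hidden state that is itself a diffusion.

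\end{document}
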